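# Decreasing optimal barriers for linear diffusion bridges with prescribed volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the optimal stopping of a linear Itô diffusion that is pulled towards a terminal value known in advance. D'Auria and Ferriero realized a given decreasing curve as the optimal barrier of such a process, with a volatility dictated by the curve. Here the curve and the volatility are prescribed independently.

Take any deterministic, square-integrable, almost everywhere positive volatility, and any continuous non-increasing curve that reaches the terminal value only at the horizon. We prove that exactly one non-negative, locally integrable mean-reversion rate makes this curve the optimal barrier. The resulting process is a bridge if and only if an explicit integral diverges. This characterizes the continuous non-increasing optimal barriers of linear bridges with a given volatility.

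## 1. Introduction

An investor who knows the price that an asset will have at time $1$ must decide when to sell it. We ask which selling rules can be optimal when the volatility of the price is known.

The basic example is the Brownian bridge, which should be stopped when it reaches $\beta_*\sqrt{1-s}$, with $\beta_*\approx0.84$ [15, 4]. D'Auria and Ferriero [2] turned the question round. Given a smooth decreasing curve $\gamma$, put $b=\gamma-\gamma(1)$. They showed that, for each $\alpha\ge0$ and a suitable constant $\beta(\alpha)$, the curve $\gamma$ is the optimal barrier of
$$dX_s=(1+\alpha^2)\frac{b'(s)}{b(s)}(X_s-\gamma(1))\,ds+\frac{\sqrt{-2b(s)b'(s)}}{\beta(\alpha)}\,dB_s.\tag{1.1}$$
In this model the quadratic variation remaining at time $t$ is a constant multiple of $b(t)^2$. Once the volatility is fixed, only one shape of barrier is available.

We remove this link. Let $\gamma$ be continuous and non-increasing, with $b>0$ on $[0,1)$. Let $\sigma$ be deterministic, square-integrable and positive almost everywhere. Theorem 4.1 shows that there is exactly one locally integrable rate $\kappa\ge0$ for which $\gamma$ is the optimal barrier of
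$$dX_s=-\kappa(s)(X_s-\gamma(1))\,ds+\sigma(s)\,dB_s,\qquad X_1=\gamma(1).$$
This process reaches its terminal value continuously if and only if
$$I:=\int_0^1\frac{\sigma(t)^2}{b(t)\sqrt{\rho(t)}}\exp\Big(-\frac{b(t)^2}{2\rho(t)}\Big)dt=\infty,\qquad\text{where }\rho(t):=\int_t^1\sigma(s)^2ds.\tag{1.2}$$
The criterion resembles Kolmogorov's test for Brownian motion [8], but its threshold is different.

Most related work treats the direct problem. Görgens [5] solved it for the rates $\alpha/(1-s)$, $\alpha>0$, with unit volatility, and found square-root barriers. The exponential of a Brownian bridge is studied in [3], and Bessel bridges in [7]. Azze, D'Auria and García-Portugués [1] treat general Gauss–Markov bridges with regular coefficients. They show that the barrier is Lipschitz away from the horizon and is the unique solution of an integral equation. These papers start from the process and do not determine which curves occur.

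On the inverse side, [6, 11] recover time-homogeneous diffusions from families of perpetual problems. The closest work is that of Kruse and Strack [12], who keep the process fixed and make a given barrier optimal by adding a function of time to the payoff. We borrow their use of the process reflected at the barrier. Our unknown enters the dynamics and may be non-integrable at the horizon, so both existence and uniqueness need new arguments. We also use Jewitt's location-independent risk order [9], the variation diminishing property of the Gaussian kernel [10], and an estimate for moving boundaries in the manner of Novikov [13].

Section 2 sets up the problem. Section 3 solves the Hamilton–Jacobi–Bellman equation away from the horizon. Section 4 proves the main theorem, and Section 5 draws some consequences. Three technical lemmas are proved in the Appendix.

## 2. The Formulation of the Problem

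We assume throughout:

- **(A1)** $\gamma:[0,1]\to\mathbb R$ is continuous and non-increasing, and $b(t):=\gamma(t)-\gamma(1)>0$ for $t<1$.
- **(A2)** $\sigma$ is deterministic, positive almost everywhere, and in $L^2(0,1)$.

A *rate* is a function $\kappa\ge0$ that is locally integrable on $[0,1)$. Given a rate, let
$$dX_s=-\kappa(s)(X_s-\gamma(1))\,ds+\sigma(s)\,dB_s,\quad s\in[t,1),\qquad X_t=x,\quad X_1:=\gamma(1),\tag{2.1}$$
and let
$$V(x,t):=\sup_{t\le\varsigma\le1}\mathbb E[X_\varsigma],\tag{2.2}$$
the supremum being over stopping times. We call $\gamma$ the *optimal barrier* if $\{x:V(x,t)=x\}=[\gamma(t),\infty)$ for every $t<1$. We call $X$ a *bridge* if $X_{1-}=\gamma(1)$ almost surely.

**Remark 1.** For the process (1.1), $b^2/\rho$ equals the constant $\beta(\alpha)^2$, and so $I=\infty$.

Change time to $1-\rho(t)/\rho(0)$ and space to $(x-\gamma(1))/\sqrt{\rho(0)}$. This preserves (A1) and the value of $I$. In the proofs we may therefore take
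$$\sigma\equiv1,\qquad\gamma=b,\qquad b(1)=0.$$
The function $\int_0^\cdot\kappa$ becomes a continuous non-decreasing function $K$ on $[0,1)$ with $K(0)=0$. We allow every such $K$, so that $dX=-X\,dK+dB$. Put
$$D_{t,s}=e^{K(t)-K(s)},\qquad\Sigma_{t,s}=\int_t^sD_{t,r}^{-2}\,dr,\qquad\omega_{t,s}=\max_{r,r'\in[t,s]}|B_r-B_{r'}|,\qquad m=\mathbb E\,\omega_{0,1}.$$
Then $Y_s:=X_s/D_{t,s}$ is a Brownian motion started at $x$ and run with the clock $\Sigma_{t,s}\ge s-t$. Also $\mathbb E\,\omega_{t,s}=m\sqrt{s-t}$. The letter $C$ denotes positive constants that may change from line to line.

**Lemma 2.1.** *For $t\le s<1$,*
$$|X_s-xD_{t,s}|\le\omega_{t,s}.\tag{2.3}$$
*The limit $X_{1-}$ exists, and $X$ is a bridge if and only if $K(1-)=\infty$.*

*The function $V$ is continuous, positive and convex in $x$, with $V(-\infty,t)=0$ and $x^+\le V\le x^++m\sqrt{1-t}$. It satisfies*
$$|V(x,t)-V(x,s)|\le|x|(1-D_{t,s})+m\sqrt{s-t}.\tag{2.4}$$
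*The process $V(X_s,s)$ is a supermartingale, and a martingale until it first equals $X_s$.*

*Proof.* Integration by parts writes $X_s-xD_{t,s}=\int_t^sD_{r,s}\,dB_r$ as an average of the increments $B_s-B_r$. This gives (2.3). If $K(1-)=\infty$, then (2.3) gives $\limsup_{s\to1}|X_s|\le\omega_{t',1}$ for every $t'\in[t,1)$, so $X_{1-}=0$. Otherwise $X_{1-}$ is a non-degenerate Gaussian variable.

One can always wait and receive $0$. Hence $V$ is also the value of the problem with the continuous gain $X_s^+$, equal to $X_{1-}^+$ at time $1$. It is thus positive, convex and $1$-Lipschitz in $x$, and (2.3) gives the two bounds. Since $V\ge x$, dynamic programming gives
$$\mathbb E\,V(X_s,s)\le V(x,t)\le\sup_{\varsigma\le s}\mathbb E\,V(X_\varsigma,s),\tag{2.5}$$
and (2.4) follows from (2.3). For $x<0$ we have $V(x,t)\le\mathbb E(xD_{t,s}+\omega_{t,1})^++m\sqrt{1-s}$, whence $V(-\infty,t)=0$. The last assertion is the general theory for a continuous gain with integrable supremum [14, Chapter I]. ∎

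## 3. The HJB Equation

The Hamilton–Jacobi–Bellman equation of (2.2) is
$$\begin{cases}V_t-\kappa(t)xV_x+\frac12V_{xx}=0,&x<b(t),\\V=x,\quad V_x=1,&x\ge b(t),\\V\to0,&x\to-\infty.\end{cases}\tag{3.1}$$
Here $b$ is known and $\kappa$ is unknown. As $b$ is only continuous, we use a martingale formulation.

For $\beta>0$, let $\mathcal C_\beta$ be the set of convex functions $\Psi$ with $\Psi(-\infty)=0$ and $\Psi(x)=x$ for $x\ge\beta$. Such a function is non-decreasing and $1$-Lipschitz, dominates $x^+$, and is strictly increasing where it is positive. In particular $\Psi(0)<\beta$. Let
$$\tau:=\inf\{s\in[t,1]:X_s\ge b(s)\}.$$

For $T<1$, a *solution on $[0,T]$* is a pair $(K,V)$ of continuous functions, with $K$ non-decreasing and $K(0)=0$, such that:

- **(H1)** $V(\cdot,t)\in\mathcal C_{b(t)}$ for $t\le T$.
- **(H2)** From every starting point, $V(X_s,s)$, $s\le T$, is a supermartingale, and it is a martingale when stopped at $\tau$.

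A *solution on $[0,1)$* is a solution on every $[0,T]$.

By (H2), in the coordinates $(x/D_{0,t},\Sigma_{0,t})$ the function $V$ is a smooth solution of the backward heat equation on $\{x<b(t),\,t<T\}$. We write $F$ for the right derivative of $V$ in $x$.

**Lemma 3.1.** *A solution on $[0,T]$ satisfies, for $t<s\le T$, the bound (2.4) and*
$$F(x,t)=\mathbb E\big[D_{t,\tau\wedge s}\,F(X_{\tau\wedge s},\tau\wedge s)\big],\tag{3.2}$$
$$\big(b(s)-V(0,s)\big)(1-D_{t,s})\le6m\sqrt{s-t}.\tag{3.3}$$

*Proof.* Conditions (H1) and (H2) give (2.5), hence (2.4).

Formula (3.2) is trivial for $x\ge b(t)$. For $x<b(t)$, put $\varsigma=\tau\wedge s$. Then
$$V(x+\varepsilon,t)\ge\mathbb E\,V(X_\varsigma+\varepsilon D_{t,\varsigma},\varsigma),$$
with equality at $\varepsilon=0$. Letting $\varepsilon\downarrow0$ gives "$\ge$" in (3.2). Letting $\varepsilon\uparrow0$ gives "$\le$", because the left derivative is at most $F$.

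For (3.3), put
$$\beta=b(s),\qquad h=s-t,\qquad x=\beta-2m\sqrt h,\qquad G=\{\omega_{t,s}<2m\sqrt h\}.\tag{3.4}$$
We have $\mathbb P(G)\ge1/2$, and we may assume $x\ge0$. By (2.3), $V(X_\varsigma,\varsigma)\le\beta+\omega_{t,s}$ always. On $G$ we have $\tau>s$, and convexity gives
$$V(X_s,s)\le V(\beta D_{t,s},s)+\omega_{t,s}\le\beta-(1-D_{t,s})(\beta-V(0,s))+\omega_{t,s}.$$
Take expectations and use $x\le V(x,t)$. ∎

**Lemma 3.2.** *The curve $b$ is the optimal barrier for $K$ if and only if $(K,V)$ is a solution on $[0,1)$ for some $V$. In that case $V$ is the value function and $\tau$ is optimal.*

*Proof.* Necessity follows from Lemma 2.1. Conversely, let $(K,V)$ be a solution. For every stopping time $\varsigma$ we have $V(x,t)\ge\mathbb E X^+_{\varsigma\wedge s}$, and letting $s\to1$ gives $V(x,t)\ge\mathbb EX_\varsigma$. Moreover
$$V(x,t)=\mathbb E[X_\tau;\tau\le s]+\mathbb E[V(X_s,s);\tau>s].$$
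The last term lies in $[0,b(s)]$, so $V(x,t)=\mathbb EX_\tau$.

Finally, let $x<b(t)$. With positive probability $\tau>s$ and $X_s<0$, in which case $F(X_s,s)<1$. By (3.2), $F(x,t)<1$. Hence $V(x,t)>x$. ∎

Lemma A.1 shows that every solution on $[0,T]$ has $K$ locally Lipschitz on $[0,T)$ and $F$ continuous on $\mathbb R\times[0,T)$. We write $\kappa=K'$.

Consider two solutions $(K_1,V_1)$ and $(K_2,V_2)$, and put $\delta=\kappa_2-\kappa_1$. Let $\tilde X\le b$ be the process with rate $\kappa_2$ reflected at $b$:
$$d\tilde X=-\kappa_2\tilde X\,ds+dB-dL,$$
where $L$ is continuous and increases only when $\tilde X=b$. Skorokhod's formula gives
$$\tilde X_s=D_{t,s}\Big(Y_s-\max_{r\in[t,s]}\big(Y_r-b(r)/D_{t,r}\big)^+\Big),$$
with $D$ and $Y$ built from $K_2$. Apply Itô's formula to $V_i(\tilde X_s-\varepsilon,s)$, which involves only the region where the heat equation holds, and let $\varepsilon\downarrow0$. We obtain
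$$dV_1(\tilde X_s,s)=-\delta\tilde XF_1\,ds+F_1\,dB-dL,\qquad dV_2(\tilde X_s,s)=F_2\,dB-dL.\tag{3.5}$$

For $\Psi^1,\Psi^2\in\mathcal C_\beta$, write $\Psi^1\preceq\Psi^2$ if the difference of the inverses $(\Psi^1)^{-1}-(\Psi^2)^{-1}$ is non-increasing on $(0,\infty)$. This is the order of [9]. It implies $\Psi^1\le\Psi^2$, and $x^+\preceq\Psi$ for every $\Psi\in\mathcal C_\beta$.

**Lemma 3.3.** *For $T<1$ and $\Psi\in\mathcal C_{b(T)}$ there is exactly one solution on $[0,T]$ with $V(\cdot,T)=\Psi$. If $\Psi^1\preceq\Psi^2$, the corresponding function $K_2-K_1$ is non-decreasing.*

*Proof.* **Existence.** Let $h=T/n$ and $t_i=ih$, and let $P_h$ be the Brownian semigroup. Starting from $\Psi_n=\Psi$, define backwards
$$H_i=P_h\Psi_{i+1},\qquad q_i=\frac{H_i^{-1}(b(t_i))}{b(t_i)},\qquad\Psi_i(x)=\max\{x,H_i(q_ix)\}.\tag{3.6}$$
If $H_i(0)<b(t_i)$, then $q_i\in(0,1)$ and $\Psi_i\in\mathcal C_{b(t_i)}$.

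The chain $\xi_{j+1}=q_j\xi_j+B_{t_{j+1}}-B_{t_j}$ satisfies the analogue of (2.3), with $q_i\cdots q_{j-1}$ in place of $D_{t_i,t_j}$. The sequence $\Psi_j(\xi_j)$ is a supermartingale, and a martingale until $\xi_j\ge b(t_j)$.

Suppose that the steps after $i$ are well defined, and start the chain from $\xi_i=0$. Let $J$ be the first $j>i$ with $\xi_j\ge b(t_j)$, or $n$ if there is none. Then $H_i(0)=\mathbb E\,\Psi_J(\xi_J)$, and
$$\Psi_J(\xi_J)\le b(t_i)+\max_j|B_{t_{j+1}}-B_{t_j}|.$$
On $\{\omega_{0,T}<b(T)/2\}$ we have $J=n$ and $\Psi_J(\xi_J)\le\Psi(b(T)/2)<b(T)$. For large $n$, therefore, $b(t_i)-H_i(0)$ is bounded below by a positive constant independent of $i$ and $n$. So the scheme is well defined.

The proofs of (2.4) and (3.3) apply unchanged to the chain. Since $\Psi_i(0)=H_i(0)$, the linear interpolations in time of $-\sum_{j<i}\log q_j$ and of $\Psi_i$ are locally equicontinuous. Along a subsequence they converge locally uniformly to a pair $(K,V)$, and summation by parts shows that the chain converges uniformly to $X$.

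Condition (H1) holds in the limit. For the behaviour at $-\infty$, use $\Psi_i(x)\le\mathbb E\,\Psi(xq_0\cdots q_{n-1}+\omega_{0,T})$ for $x<0$. The inequality $\mathbb E\,V(X_s,s)\le V(x,t)$ also passes to the limit.

Let $\tau_\varepsilon$ be the first time at which $X\ge b-\varepsilon$. With probability tending to one, the chain stays below $b$ up to the first grid point after $\tau_\varepsilon\wedge s$. Hence $V(x,t)=\mathbb E\,V(X_{\tau_\varepsilon\wedge s},\tau_\varepsilon\wedge s)$. Letting $\varepsilon\downarrow0$ and using the Markov property gives (H2).

**Uniqueness.** Take two solutions with the same $\Psi$. Let $\tilde X^t$ be the reflected process started at $(b(t),t)$, and put
$$g(x,s)=xF_1(x,s),\qquad A(t,s)=\mathbb E\,g(\tilde X^t_s,s).$$
The difference $V_2-V_1$ vanishes on the barrier and at time $T$, so (3.5) gives $\int_t^T\delta(s)A(t,s)\,ds=0$. Since $A(s,s)=b(s)$, for $t\in[T-h,T]$ this reads
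$$\int_t^T\delta(s)b(s)\,ds=\int_{T-h}^T\delta(s)\big[b(s)-A(t\wedge s,s)\big]\,ds.\tag{3.7}$$

Let $c=\min_{[0,T]}(b-V_1(0,\cdot))>0$. For $0\le x\le b(s)$, the function $g(\cdot,s)$ is non-decreasing, and convexity gives $g(x,s)\ge x-b(s)+c$. For $x<0$, its variation on $[x,0]$ is at most $2|x|$. In both cases its variation on $[x,b(s)]$ is at most $b(s)-c+2(b(s)-x)$.

Now $\tilde X^t_s$ is pathwise non-decreasing in $t$. Considering the last visit to the barrier before $s$, we find
$$b(s)-\tilde X^{T-h}_s\le b(0)\big(K_2(T)-K_2(T-h)\big)+\omega_{T-h,T}.$$
For small $h$, the variation of $A(\cdot,s)$ on $[T-h,s]$ is therefore at most $b(s)-c/2$. Taking total variations in (3.7) gives
$$\int_{T-h}^T|\delta|\,b\,ds\le\int_{T-h}^T|\delta|\,(b-c/2)\,ds.$$
So $\delta=0$ a.e. on $[T-h,T]$, and $V_1=V_2$ there by (H2). The maximal interval $[T^*,T]$ of agreement must have $T^*=0$, since otherwise the argument could be repeated at $T^*$.

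**Comparison.** We show that a step of (3.6) preserves $\preceq$. Let $\Psi^1\preceq\Psi^2$, put $H^k=P_h\Psi^k$, and fix $d\in\mathbb R$. By the definition of the order, $\psi=\Psi^1(\cdot+d)-\Psi^2$ never passes from a positive to a negative value.

If $\psi$ changes sign at $x_0$, then $e^{(x-x_0)^2/(2h)}P_h\psi(x)$ is non-decreasing, as one sees by differentiating under the integral. If $\psi$ has one sign, $P_h\psi$ has no zero unless $\psi\equiv0$. In either case $(P_h\psi)'\ge0$ at every zero of $P_h\psi$. As $d$ is arbitrary, $((H^1)^{-1})'\le((H^2)^{-1})'$.

Also $H^1\le H^2$, so $q^1\ge q^2$. The inverses of the new functions are $(H^k)^{-1}/q^k$ on $(0,b(t_i)]$ and the identity beyond. Their difference is thus non-increasing.

By induction, $q_i^1\ge q_i^2$ for all $i$. The claim follows on passing to the limit along a common subsequence. ∎

## 4. The Solution

Lemma 3.3 does not reach the horizon, where $b$ vanishes and $K$ may be infinite. The theorem deals with this singularity.

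**Theorem 4.1.** *Assume (A1) and (A2).*

1. *Up to null sets, there is exactly one rate $\kappa$ for which $\gamma$ is the optimal barrier of (2.1). For this rate, $\kappa/\sigma^2$ is essentially bounded on compact subsets of $[0,1)$, and $\inf\{s\in[t,1]:X_s\ge\gamma(s)\}$ is an optimal stopping time.*
2. *The corresponding process is a bridge if and only if the integral $I$ in (1.2) is infinite.*

*Proof.* We use the normalization of Section 2. By Lemmas 3.2 and A.1, part 1 amounts to the existence and uniqueness of a solution on $[0,1)$. Indeed, a locally Lipschitz $K$ transforms back into a rate with $\kappa/\sigma^2$ locally bounded.

**Step 1: a smallest solution.** Let $(K^T,V^T)$ be the solution on $[0,T]$ with terminal datum $x^+$. Fix $T_0<1$ and choose $T_1<1$ with $b(T_1)\le b(T_0)/2$. For $t\le T_0$ and $T\ge T_1$,
$$V^T(0,t)\le\mathbb E\,b(\tau\wedge T_1)\le b(t)-\tfrac12b(T_0)\,\mathbb P\big(\omega_{0,1}<b(T_1)\big).$$
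By Lemma 3.1, the pairs $(K^T,V^T)$ are locally equicontinuous. Let $(K_1,V_1)$ be a locally uniform limit along a sequence $T\to1$.

The bound $V^T(x,t)\le b(0)\mathbb P(\tau\le s)+b(s)$ for $x<0$ gives $V_1(-\infty,t)=0$. The rest of (H1) and (H2) passes to the limit as in Lemma 3.3. So $(K_1,V_1)$ is a solution on $[0,1)$.

If $(K_2,V_2)$ is any solution on $[0,1)$, then $x^+\preceq V_2(\cdot,T)$. By Lemma 3.3, $K_2-K^T$ is non-decreasing on $[0,T]$. Hence $\delta=\kappa_2-\kappa_1\ge0$.

**Step 2: $\delta=0$.** In this step $D$ and $\tilde X$ are built from $K_2$. Put
$$f(s)=F_1(0,s),\qquad\nu_t(ds)=\delta(s)D_{t,s}\,ds\ \text{ on }(t,1),\qquad a(t)=\int f\,d\nu_t,\qquad a^*=\sup_{t<1}a(t).$$
Since $\delta\le\kappa_2$, the measure $\nu_t$ has mass at most $1$, and $\nu_t\{s:D_{t,s}<c\}\le c$ for every $c>0$. Thus $0\le a^*\le1$. We have $f>0$ because $V_1(0,\cdot)>0$, so it suffices to prove $a^*=0$.

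Define
$$W(x,t)=V_1(x,t)-(1-a^*)V_2(x,t)-a(t)x.$$
From (3.5) and $a'=\kappa_2a-\delta f$,
$$dW(\tilde X_s,s)=-\delta\,\tilde X(F_1-f)\,ds-(a^*-a)\,dL+d(\text{martingale}).\tag{4.1}$$
Here $\tilde X(F_1-f)\ge0$, because $F_1$ is non-decreasing in $x$.

On the barrier $W=(a^*-a)b\ge0$, and below it $W(x,s)\ge-2b(s)$. Stop (4.1) at $\tau\wedge s$ and let $s\to1$. This shows that $W\ge0$ for $x\le b(t)$.

Now start $\tilde X$ at $(b(t),t)$ and put $\mathcal E_s=\exp\int_t^sdL_r/b(r)$. The $dL$ terms cancel in $d(\mathcal EW)$. Since $\mathcal EW\ge0$, we get
$$(a^*-a(t))\,b(t)\ge\int_t^1\delta(s)\,\mathbb E\big[\mathcal E_s\tilde X_s\big(F_1(\tilde X_s,s)-f(s)\big)\big]\,ds.\tag{4.2}$$

The $dL$ terms also cancel for $N_r=\mathcal E_r\tilde X_r/(b(t)D_{t,r})$, which satisfies $dN_r=\mathcal E_r\,dB_r/(b(t)D_{t,r})$. Fix $s<1$. Skorokhod's formula gives $L_s\le C(1+\omega_{t,s})$, so $N$ is a true martingale on $[t,s]$. Stop it at its first zero and use it as the density of a probability $\mathbb Q$.

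By Girsanov's theorem, under $\mathbb Q$ the process $\tilde X_r/D_{t,r}$ is a three-dimensional Bessel process in the clock $\Sigma_{t,r}$. It starts at $b(t)\ge b(s)$ and is reflected at $b(r)/D_{t,r}\ge b(s)$.

Compare it with the Bessel process driven by the same noise, reflected at the constant level $b(s)$, and started from its stationary density $3y^2/b(s)^3$. The first process dominates the second. Indeed, while below the second it would not be reflected and would have the larger drift. Hence
$$\mathbb Q\big(\tilde X_s\ge D_{t,s}b(s)/2\big)\ge7/8.$$

The variable inside the expectation in (4.2) is non-negative, so we may discard the paths that hit zero. This yields
$$a^*-a(t)\ge\frac78\int\Big[F_1\big(\tfrac12D_{t,s}b(s),s\big)-f(s)\Big]\,\nu_t(ds).\tag{4.3}$$

Suppose that $a^*>0$. Put $c=a^*/8$, and take any $t$ with $a(t)\ge4c$. The sets $\{f<c\}$ and $\{D_{t,s}<c\}$ each contribute at most $c$ to $a(t)$. So
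$$\nu_t\{s:f(s)\ge c,\ D_{t,s}\ge c\}\ge2c.$$
On this set, by Lemma A.2, the integrand in (4.3) is at least a number $\varepsilon(c)>0$. Thus $a^*-a(t)\ge\frac74c\,\varepsilon(c)$ whenever $a(t)\ge a^*/2$. This contradicts the definition of $a^*$, and part 1 is proved.

**Step 3: the integral test.** Use the time $u=-\log(1-t)$. Write $K[u,w]$ for the increments of $K$ in this time, and $K(dw)$ for the corresponding measure. Put
$$\lambda(u)=\frac{b(t)^2}{1-t},\qquad\phi(l)=l^{-1/2}e^{-l/2},\qquad S(u)=\frac{\Sigma_{t,1}}{1-t}=\int_0^\infty e^{-v+2K[u,u+v]}\,dv.$$
Then $I=\int_0^\infty\phi(\lambda(u))\,du$. Since $b$ is non-increasing,
$$\lambda(w)\le e^{w-u}\lambda(u),\qquad w\ge u.\tag{4.4}$$
By Lemma 2.1, we must show that $K(1-)<\infty$ if and only if $I<\infty$.

Suppose first that $\lambda(u_n)\le l$ for some $l\ge1$ and some sequence $u_n\to\infty$. Then $I=\infty$ by (4.4). If $K(1-)$ were finite, Lemma 4.2(a) would give $\phi(l)\le Cl\,K[u_n,\infty)\to0$, which is absurd.

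We may therefore assume $\lambda\to\infty$. Let $\ell\le\lambda$ and $\mathcal A$ be the function and the set of Lemma A.3. The integrals $I$, $\int\phi(\ell)$ and $\int_{\mathcal A}\phi(\lambda)$ then converge or diverge together.

*Let $K(1-)<\infty$.* Apply Lemma 4.2(a) with $l=\lambda(u)$, and integrate over large $u\in\mathcal A$. By Fubini's theorem, it suffices to bound
$$\int_{\mathcal A\cap[0,w]}\lambda(u)\exp\Big(-\frac{\lambda(u)\min(w-u,1)}{256}-\frac{w-u}2\Big)du$$
uniformly in $w$. Where $w-u\le1$, $\lambda(u)$ is comparable to $\ell(w)$, so this part is bounded. Elsewhere the integrand is at most $Ce^{-(w-u)/2}$. Hence $I<\infty$.

*Let $I<\infty$.* By (3.3) and $V(0,s)\le m\sqrt{1-s}$, we have $K[u-1,u]\to0$. Hence $S(u)\to1$. Put
$$\psi(u)=\ell(u)\,K[u-1/\ell(u),u].$$
For $u\in[w,w+1/(2\ell(w))]$ we have $\ell(w)/2\le\ell(u)\le2\ell(w)$. Fubini's theorem therefore gives, for large $u_1<u_2$,
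$$K[u_1,u_2]\le4\int_{u_1}^{u_2+1}\psi(u)\,du.\tag{4.5}$$

We apply Lemma 4.2(b) twice. With $S\le2$, it gives $\psi\le Ce^{-\ell/4}\le C/\ell$. By (4.5) and (A.4),
$$K[u,u+v]\le C(1+v)^2/\ell(u).$$
Also $2K[u,u+v]\le(1+v)/2$ for large $u$. These two bounds give $S(u)\le1+C/\ell(u)$. With this improvement, Lemma 4.2(b) gives $\psi\le C\phi(\ell)$, and (4.5) shows that $K(1-)<\infty$. ∎

**Lemma 4.2.** *There are absolute constants $C$ and $l_0$ such that every solution on $[0,1)$ has the following properties.*

*(a) If $K[u,\infty)\le\log2$ and $l\ge\max(\lambda(u),1)$, then*
$$\phi(l)\le C\int_u^\infty l\exp\Big(-\frac{l\min(w-u,1)}{256}-\frac{w-u}2\Big)K(dw).$$

*(b) If $l_0\le l\le\lambda(u)$, $u'=u-1/l\ge0$ and $S(u')\le2$, then*
$$K[u',u]\le C\,l^{-3/2}e^{-l/(2S(u'))}.$$

*Proof.* (a) By Brownian scaling we may take $u=0$. Start at $x=\sqrt l\ge b(0)$, so that $V(x,0)=x$. We have $D_{0,s}\in[1/2,1]$ and $\Sigma_{0,1}\in[1,4]$. Put
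$$p_s=1-\Sigma_{0,s}/\Sigma_{0,1},\qquad\Gamma_s=(x+16/x)\sqrt{p_s}.$$
Then $p_s\le4(1-s)$ and $1-p_s\ge s/4$.

Let $\varsigma$ be the first $s<1$ with $Y_s\ge\Gamma_s$, or $1$ if there is none. The inequality $\mathbb EX_\varsigma\le x$ reads
$$\mathbb E[-X_{1-};\varsigma=1]\le\mathbb E\int_0^\varsigma X\,dK\le\int_0^1\Gamma_s\,\mathbb P(Y_s<\Gamma_s)\,dK(s).\tag{4.6}$$

On $\{\varsigma=1\}$ we have $X_{1-}\le0$. Given $Y_{1-}=z\le-16/x$, the process $Y$ is the sum of $xp+z(1-p)$ and a Brownian bridge of length $\Sigma_{0,1}$. Moreover
$$\Gamma-xp-z(1-p)\ge\frac{16}x+\frac x4\min(p,1-p).$$
The bridge crosses each of the two lines on the right with probability at most
$$\exp\Big(-\frac2{\Sigma_{0,1}}\cdot\frac{16}x\cdot\frac x4\Big)\le e^{-2}.$$
So the left side of (4.6) is at least $(4/x)\,\mathbb P(Y_{1-}\le-16/x)\ge e^{-l/2}/(Cl)$.

On the right side, $\Gamma_s\le34\sqrt{l(1-s)}$ and $x-\Gamma_s\ge x(1-p_s)/2-16/x$. Chernoff's bound with parameter $x/8$ gives
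$$\mathbb P(Y_s<\Gamma_s)\le e^{2-l(1-p_s)/32}\le e^{2-ls/128}.$$
Substituting $s=1-e^{-w}\ge\frac12\min(w,1)$ proves (a).

(b) Let $t$ and $s$ correspond to $u'$ and $u$, and rescale so that $1-s=1$. Then $h=s-t\le2/l$ and $b(s)\ge\sqrt l$. Start at $x=\sqrt l-2m\sqrt h$, which is positive for large $l_0$, and let $G$ be as in (3.4).

On $G$ we have $\tau>s$. The martingale $Y$ is bounded in $L^2$, and $G$ is invariant under $B\mapsto-B$. Therefore
$$\mathbb E[Y_\tau^+;G]\ge\mathbb E[Y_s;G]=x\,\mathbb P(G)\ge x/2.$$
It follows that
$$x\le\mathbb EX_\tau\le\mathbb E[D_{t,\tau}Y_\tau^+]\le\mathbb EY_{1-}^+-(1-D_{t,s})\,x/2.$$
Put $z=x/\sqrt{\Sigma_{t,1}}$. Then
$$\mathbb EY_{1-}^+-x=\mathbb EY_{1-}^-\le\sqrt{\Sigma_{t,1}}\;z^{-2}e^{-z^2/2}.$$
Since $\Sigma_{t,1}=e^{1/l}S(u')$, we have $z^2\ge l/S(u')-C$. This bounds $1-D_{t,s}$ by the right side of (b). For large $l_0$ that bound is below $1/2$, so $K[u',u]\le2(1-D_{t,s})$. ∎

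## 5. Conclusion

Under (A1) and (A2), a curve is the optimal barrier of a bridge of the form (2.1) exactly when $I=\infty$, and it then determines that bridge. In particular, the drift in (1.1) is the only one of this form that is compatible with its volatility and its barrier.

Take $\sigma\equiv1$ and $\gamma(1)=0$. The curve $c(1-t)^p$, with $c,p>0$, is the barrier of a bridge if and only if $p\ge1/2$. The threshold lies at the iterated logarithm. If (A1) holds and, near $t=1$,
$$b(t)^2=(1-t)\Big(2\log\log\frac1{1-t}+a\log\log\log\frac1{1-t}\Big),$$
then $\phi(\lambda(u))$ is comparable to $u^{-1}(\log u)^{-(a+1)/2}$. So $b$ is the barrier of a bridge if and only if $a\le1$. The corresponding threshold in Kolmogorov's test is $a=3$.

For $b(t)=c\sqrt{1-t}$, uniqueness and Brownian scaling make $K$ additive in the time $u$. Hence $\kappa(t)=\alpha/(1-t)$, and $\alpha>0$ because $I=\infty$. The barrier constant computed in [5] is therefore a bijective function of $\alpha$ from $(0,\infty)$ onto itself. Among the processes (2.1) with unit volatility, only the Brownian bridge has Shepp's barrier.

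Monotonicity cannot simply be omitted from (A1). Let a positive continuous curve $\tilde b$ agree with $b$ on $[s,1]$. If $\tilde b$ is an optimal barrier, uniqueness on $[s,1)$ shows that $V(0,s)>0$ depends on $b$ alone. By Jensen's inequality,
$$\tilde b(t)>V(0,t)\ge\mathbb E\,V(X_s,s)\ge V(0,s),\qquad t<s.$$
A curve that dips below this level before time $s$ is never optimal. We do not characterize the non-monotone curves that do occur.

## Appendix A. Technical lemmas

**Lemma A.1.** *For a solution on $[0,T]$, $K$ is locally Lipschitz on $[0,T)$ and $F$ is continuous on $\mathbb R\times[0,T)$.*

*Proof.* Let $\mu(h)$ be the supremum of $K(t+h)-K(t)$, and $\theta(y)$ the supremum of $1-F(b(t)-y,t)$, over a compact time interval in $[0,T)$. We bound each in terms of the other. Each use of the second bound shortens the interval slightly, and we use it only three times. By (3.3), $\mu(h)\le C\sqrt h$.

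*A bound on $\mu$.* With the notation (3.4),
$$0\le V(x,t)-x=\mathbb E[V(X_s,s)-X_s;\tau>s]-\mathbb E\int_t^{\tau\wedge s}X\,dK.$$
By (2.3), the last expectation is at least $(K(s)-K(t))(xD_{t,s}/2-m\sqrt h)$. For small $h$ the second factor exceeds $b(T)/4$.

Further, $V(\beta-y,s)-(\beta-y)\le y\,\theta(y)$ for $y\ge0$, and $\beta-X_s\le C\sqrt h+\omega_{t,s}$. With $Z=C+\omega_{0,1}$, we obtain
$$\mu(h)\le C\sqrt h\;\mathbb E\big[Z\,\theta(Z\sqrt h)\big].\tag{A.1}$$

*A bound on $\theta$.* Start at $x=b(t)-y$. Put
$$k(v)=K(t+v)-K(t),\qquad\hat B_v=B_{t+v}-B_t,\qquad\zeta=\inf\{v:\hat B_v\ge y+b(0)k(v)\}.$$
Before $\tau$ we have $X<b(t)\le b(0)$, so $\tau-t\le\zeta$. By (3.2),
$$1-F(x,t)\le\mathbb E\,k(\zeta\wedge h)+\mathbb P(\zeta>h).\tag{A.2}$$
Since $k(v)\le C\sqrt v$, the law of the iterated logarithm gives $\theta(0+)=0$. This proves the continuity of $F$. By (A.1), it also gives $\mu(h)=o(\sqrt h)$.

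Let $g(h)=y+b(0)\,\mathbb E\,k(\zeta\wedge h)$. Both $\hat B_h^-$ and $\mathbf 1_{\{\zeta>h\}}$ are non-increasing functions of the increments of $\hat B$. Optional sampling and Harris's inequality give
$$g(h)=\mathbb E\big[y+b(0)k(h)-\hat B_h;\zeta>h\big]\ge\mathbb E\big[\hat B_h^-;\zeta>h\big]\ge\sqrt{\frac h{2\pi}}\;\mathbb P(\zeta>h).$$
Consequently
$$g(2h)\le g(h)+b(0)\mu(h)\,\mathbb P(\zeta>h)\le g(h)\big(1+C\mu(h)/\sqrt h\big).$$
Also $g(y^2)\le Cy$. Iterate along $h_j=2^jy^2$ up to a fixed small $h_*$, and use (A.2). For small $y$ this gives
$$\theta(y)\le Cy\prod_{j\ge0:\;h_j\le h_*}\Big(1+C\frac{\mu(h_j)}{\sqrt{h_j}}\Big).\tag{A.3}$$

Since $\mu(h)=o(\sqrt h)$, (A.3) yields $\theta(y)\le C\sqrt y$. Then (A.1) yields $\mu(h)\le Ch^{3/4}$. The product in (A.3) is now bounded, so $\theta(y)\le Cy$. Finally, (A.1) yields $\mu(h)\le Ch$. ∎

**Lemma A.2.** *For each $c\in(0,1)$ there is $\varepsilon(c)>0$ such that, for every solution on $[0,1)$ and every $t<1$,*
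$$F(0,t)\ge c\quad\Longrightarrow\quad F(c\,b(t)/2,t)\ge F(0,t)+\varepsilon(c).$$

*Proof.* Choose $s\in(t,1)$ with $b(s)=\sqrt{s-t}$, and call this number $\beta$. Then $\beta\le b(t)$. By (H2) and (2.3), $V(0,t)\le(1+m)\beta$. With $R=2(1+m)/c$, convexity gives $F(-R\beta,t)\le c/2$.

Define
$$\Theta(y,v)=D_{t,r}F(\beta D_{t,r}y,r),\qquad v=\Sigma_{t,r}/\beta^2.$$
For $v<1$ we have $r<s$. Hence $\Theta$ takes values in $[0,1]$ and solves $\Theta_v+\frac12\Theta_{yy}=0$ on the fixed domain $(-\infty,1)\times[0,1)$.

Suppose that the lemma fails. By interior estimates for the heat equation, a sequence of such functions converges locally uniformly to a solution $\Theta$ for which $\Theta(\cdot,0)$ is constant on $[0,c/2]$. Solutions of the heat equation are real-analytic in space, so $\Theta(\cdot,0)$ is constant. This contradicts $\Theta(0,0)\ge c$ and $\Theta(-R,0)\le c/2$. ∎

**Lemma A.3.** *Suppose that $\lambda\to\infty$, and choose $u_0$ with $\lambda\ge2$ on $[u_0,\infty)$. For $u\ge u_0$ put*
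$$\ell(u)=\min_{w\ge u_0}\lambda(w)(1+|u-w|),\qquad\mathcal A=\{u\ge u_0:\lambda(u)\le\ell(u)+3\}.$$
*Then $2\le\ell\le\lambda$, $\ell\to\infty$,*
$$\ell(u)\le(1+|u-w|)\,\ell(w),\tag{A.4}$$
*and*
$$\int_{u_0}^\infty\phi(\lambda)\le\int_{u_0}^\infty\phi(\ell)\le C\int_{\mathcal A}\phi(\lambda).$$

*Proof.* Only the last inequality is not immediate. Fix $u$, and let $w$ attain the minimum. By (A.4), $\ell(w)=\lambda(w)$.

For $v\in[w,w+1/\lambda(w)]$, (4.4) and (A.4) give
$$\lambda(w)-1\le\ell(v)\le\lambda(v)\le\lambda(w)+2.$$
This interval is therefore contained in $\mathcal A$, and
$$\phi(\ell(u))\le\phi(\lambda(w))\,e^{-\lambda(w)|u-w|/2}\le C\int_{\mathcal A}\phi(\lambda(v))\,\lambda(v)\,e^{-\lambda(v)|u-v|/4}\,dv.$$
Integrating in $u$ completes the proof. ∎
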